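# Equivalent Contact Points of Generic Frictionless Padded Polytopes Are Unique for Any Number of Bodies in the Plane but Only up to Three in Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equivalent contact point (ECP) replaces the pressure on a contact patch by a single force. For two frictionless padded polygons, this point is known to be unique [1]. This paper determines to how many bodies that property extends. The shapes may be perturbed once, after which the motion must determine the forces and ECP in every configuration. In the plane, we consider any number $N$ of frictionless, smooth, convex, semialgebraic bodies, and prove that generic sizes make all contact forces unique. The ECP retain one free parameter per independent cycle of patches. There are at most $N-1$ such parameters, which is sharp for $N\ge4$, and generic linear deformations remove all of them. In space, generic linear deformations give uniqueness for three bodies but not for four. For every $N\ge4$, we construct an open set of padded polytopes with a configuration in which forces and ECP have $3\lfloor (N-2)^2/4\rfloor$ free parameters. This is the largest possible order. With arbitrarily small Coulomb friction at the ECP, four such bodies admit a continuum of trajectories from one initial state.

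## I. INTRODUCTION

Manipulation tasks such as stacking, packing and assembly bring many rigid bodies into contact along flat faces. Direct optimal control describes these tasks by complementarity Lagrangian systems (CLS), in which the contact forces are variables of the optimization problem. If the motion does not determine these variables, the contact constraints are degenerate, and a bound on a contact force is no longer a condition on the trajectory. Forces placed at the vertices of a patch are in general redundant. The equivalent contact point (ECP) of [2] avoids this by using one force per pair of bodies and treating its location as an unknown.

Dietz, Nurkanović, Albrecht and Diehl [1] combined ECP with the switch detecting discretization of [3]. They consider two frictionless padded polygons, that is, convex polygons swept by a disc. They show that the ECP is unique at impacts and during lasting contact with a fixed active set. With more bodies, forces can also cancel along closed chains of contacts. Rank conditions that exclude such *self-stresses* are well known [4]. The question is whether they hold in all configurations that a controller can reach.

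In granular physics, the absence of self-stresses is commonly argued from generic disorder of the grains [5]. Rigorous results exist for special shapes. Connelly, Gortler and Theran [6] proved that every planar packing of discs with generic radii is free of self-stress; see also [7] for jammed periodic packings. Dewar [8] obtained a contact bound and, under differentiability assumptions, absence of self-stress for scaled translates of one centrally symmetric, smooth and strictly convex body. He also bounded the number of face-to-face contacts between squares of generic sizes and showed that his theorem for oriented squares does not extend to cubes [9]. The results on self-stress in [6]–[8] cover neither patches nor rotating noncircular bodies. The proofs in [6], [8] need four sign changes of the stress around each body. On a flat edge, three forces proportional to $1,-2,1$ can be in balance with only two sign changes.

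### A. Contribution

We determine the largest indeterminacy of forces and ECP that survives perturbation of the bodies, exactly in the plane and up to a constant factor in space. For $N$ frictionless padded polytopes, the results are as follows. Each entry counts free parameters in the worst configuration.

| Setting | Perturbation | Forces | Forces and ECP |
|---|---|---|---|
| plane, $N\ge4$ | one scale factor per body | $0$ | $N-1$ |
| plane, any $N$ | all halfspace data | $0$ | $0$ |
| space, $N\le3$ | all halfspace data | $0$ | $0$ |
| space, $N\ge4$ | all halfspace data | positive, $\Theta(N^2)$ | positive, $\Theta(N^2)$ |

The upper bounds hold for all smooth convex semialgebraic bodies, with linear deformations in place of halfspace data (Section III). In particular, they extend the absence of self-stress in [6] to different, freely rotating bodies without symmetry or strict convexity. The lower bounds come from explicit examples, and the spatial one also yields nonunique motion once friction is added (Section IV).

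The reduction from generic sizes to an additional equilibrium equation follows the idea of [6]. We replace the sign count by an area argument in Maxwell's reciprocal force diagram [10]. This argument is modeled on Weyl's use of mixed areas in the rigidity of convex polyhedra [11], and the additivity of reciprocal areas is also used in granular physics [12]. Static indeterminacy of crossed beams is classical. What we show about them is that it survives both the passage to ECP and all small changes of shape, with the least possible number of bodies.

### B. Notation

The dimension is $d\in\{2,3\}$, and $\mathbb B$ is the closed unit ball. In the plane, $a\times b=a_1b_2-a_2b_1$. For matrices, $\langle T,G\rangle=\operatorname{tr}(T^\top G)$. The support function of a compact convex set $K$ is $n\mapsto\max_{y\in K}n^\top y$. A circulation on a graph is an antisymmetric function on directed edges whose outgoing values sum to zero at each node. The dimension of the space of real circulations is the *cycle rank*. It is zero exactly for forests.

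## II. MULTIBODY DYNAMICS WITH PATCH CONTACTS

Section II-A describes the bodies and their contacts. Section II-B relates uniqueness of the ECP to self-stresses, and Section II-C gives the additional equations that self-stresses satisfy for generic shapes.

### A. Padded Convex Bodies

Body $i\in\{1,\dots,N\}$ has a *core* $K_i\subset\mathbb R^d$ and a padding radius $r_i\ge0$. The core is compact, convex and semialgebraic, with nonempty interior. With center of mass $c_i$ and orientation $R_i\in SO(d)$, the body occupies

$$
\mathcal B_i=c_i+R_iK_i+r_i\mathbb B .
$$

Throughout, every body is *smooth*, meaning that each boundary point has a unique outer unit normal. This is automatic if $r_i>0$. A *padded polytope* has $r_i>0$ and a bounded core $\{y\mid A_iy\le b_i\}$ with $b_i>0$. We call $(A_i,b_i)$ its halfspace data.

A configuration $q=(c_i,R_i)_{i=1}^N$ is *admissible* if the bodies have disjoint interiors. The pair $\{i,j\}$ is then a *contact* if $C_{ij}=\mathcal B_i\cap\mathcal B_j$ is nonempty, and a *patch* if $C_{ij}$ has more than one point. These pairs are the edges of the *contact graph* and the *patch graph*, respectively.

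The convex set $C_{ij}$ lies in a separating hyperplane. By smoothness, this is the tangent hyperplane of both bodies at every point of $C_{ij}$. We write $n_{ij}=-n_{ji}$ for its unit normal pointing out of body $i$. Three unit vectors cannot be pairwise opposite, so no point belongs to three bodies.

### B. Complementarity Lagrangian System and Self-Stresses

The frictionless CLS requires $q$ to remain admissible and

$$
M_i\dot\nu_i=f_i(q,\nu,u)-\sum_j\lambda_{ij}\begin{pmatrix}n_{ij}\\(p_{ij}-c_i)\times n_{ij}\end{pmatrix},\qquad \lambda_{ij}\ge0,\quad p_{ij}\in C_{ij}. \tag{1}
$$

Sums over $j$ run over the contacts of body $i$. The vector $\nu_i$ collects its translational and angular velocity, and $M_i$ is its positive definite inertia matrix. The smooth function $f_i$ contains external, control and gyroscopic forces. Each contact has a force magnitude $\lambda_{ij}=\lambda_{ji}$ and an ECP $p_{ij}=p_{ji}$. At an impact, (1) holds without $f_i$, with the velocity jump on the left and with impulses in place of forces. For two padded polygons, these are the equations of [1] up to the normalization of the normal.

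The contact term is linear in $\lambda_{ij}$ and $m_{ij}=\lambda_{ij}p_{ij}$. We therefore define a *load* as a choice of

$$
(\lambda_{ij},m_{ij})\in\operatorname{span}\{(1,p)\mid p\in C_{ij}\} \tag{2}
$$

for every contact. The space in (2) has dimension $1+\dim C_{ij}\le d$. A *self-stress* is a load for which

$$
F_i:=\sum_j\lambda_{ij}n_{ij}=0,\qquad \tau_i:=\sum_j(m_{ij}-\lambda_{ij}c_i)\times n_{ij}=0 \tag{3}
$$

for all $i$. Redistributions of pressure within a single patch are not counted, since (2) records only resultants. Let $\delta(q)$ be the dimension of the space of self-stresses. Let $\delta_{\mathrm f}(q)$ be the dimension of its image under $(\lambda,m)\mapsto\lambda$.

**Lemma 1.** *If $\delta_{\mathrm f}(q)=0$, then $(q,\nu,\dot\nu,u)$ determines all force magnitudes in (1). If $\delta(q)=0$, it also determines the ECP of every contact with $\lambda_{ij}>0$. The same holds for impulses, given the velocity jump. Conversely, for every admissible $q$ there are constant external forces and torques for which rest at $q$ solves (1) with a $\delta(q)$-dimensional family of positive forces and ECP. The forces in this family fill a set of dimension $\delta_{\mathrm f}(q)$.*

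*Proof.* Two loads with the same contact terms differ by a self-stress, which gives the uniqueness statements. For the converse, choose $p^0_{ij}$ in the relative interior of $C_{ij}$, and let the external forces and torques cancel the load $(1,p^0_{ij})$. For each sufficiently small self-stress $(\lambda,m)$, the magnitude $1+\lambda_{ij}$ is positive and the point $(p^0_{ij}+m_{ij})/(1+\lambda_{ij})$ lies in $C_{ij}$. These choices all produce the same contact terms. ∎

The contact forces, and their torques about the origin, sum to zero over all bodies. Hence (3) for one body follows from (3) for the others, and fixing one body as the environment does not change $\delta$ or $\delta_{\mathrm f}$.

### C. Generic Shapes

We perturb the cores and keep the radii fixed. A statement holds *for generic sizes* if it holds with cores $\alpha_iK_i$ for all $\alpha\in(0,\infty)^N$ outside the zero set of a nonzero polynomial. It holds *for generic linear images* if the same is true for cores $L_iK_i$ with invertible matrices $L_1,\dots,L_N$. The exceptional set has measure zero and does not depend on the configuration.

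For a load, define

$$
T_i=\sum_j n_{ij}\bigl(m_{ij}-\lambda_{ij}(c_i+r_in_{ij})\bigr)^\top .
$$

This matrix is symmetric exactly when $\tau_i=0$. Let $h_i$ be the support function of the perturbed core after rotation by $R_i$. On $C_{ij}$ we have $n_{ij}^\top(p-c_i)-r_i=h_i(n_{ij})$, so

$$
\operatorname{tr}T_i=\sum_j\lambda_{ij}h_i(n_{ij}). \tag{4}
$$

**Lemma 2.** *For generic sizes, every self-stress in every admissible configuration satisfies $\operatorname{tr}T_i=0$ for all $i$. For generic linear images, every such self-stress satisfies $T_i=0$ for all $i$.*

The proof is given in Appendix A. If the contacts persist while a core is deformed, the self-stress does no virtual work on that deformation. The matrix $T_i$ measures this work.

**Remark 1.** Suppose that, for every choice of polytopal cores, generic linear images have $\delta(q)=0$ for all admissible $q$. Then the same holds for generic halfspace data. Indeed, the set of data for which it fails is semialgebraic. If it had an interior point $(A_i,b_i)_i$, it would contain the data $(A_iL_i^{-1},b_i)_i$ of all linear images near the identity, a contradiction. A semialgebraic set without interior lies in the zero set of a nonzero polynomial.

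## III. UNIQUENESS OF FORCES AND EQUIVALENT CONTACT POINTS

Section III-A treats any number of planar bodies, and Section III-B draws the consequence for the CLS. Section III-C treats three bodies in space.

### A. Any Number of Bodies in the Plane

The following proposition is the main uniqueness result.

**Proposition 1.** *Let $d=2$, and consider any number $N$ of smooth convex semialgebraic bodies.*

*(a) For generic sizes, every admissible configuration has $\delta_{\mathrm f}(q)=0$. Moreover, $\delta(q)$ equals the cycle rank of the patch graph and is at most $N-1$.*

*(b) For generic linear images, every admissible configuration has $\delta(q)=0$, and its patch graph is a forest. In particular, this holds for padded polygons with generic halfspace data.*

The proof, in Appendix C, rests on a statement that needs neither genericity nor torque balance.

**Lemma 3.** *Consider an admissible planar configuration. If real numbers $\lambda_{ij}=\lambda_{ji}$ on its contacts satisfy*

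$$
\sum_j\lambda_{ij}n_{ij}=0,\qquad \sum_j\lambda_{ij}h_i(n_{ij})=0\qquad\text{for all }i, \tag{5}
$$

*then they all vanish.*

Appendix B contains the proof, whose idea is as follows. The forces on a body, taken in boundary order, form a closed polygon. Because the contact graph is planar, the signed areas of these polygons sum to zero. The second equation in (5) makes each area nonpositive, so all of them vanish. This forces the net force on each flat edge, and at each other boundary point, to be zero. The first loaded contact along a common tangent line then gives a contradiction.

**Remark 2.** For scaled translates of a smooth, strictly convex, centrally symmetric body, Lemma 3 is [8, Lemma 3.2]. Proposition 3.11 in the arXiv version of [8] asserts that nonzero solutions of (5) occur without strict convexity. The weights given there are positive on both contacts of the body $v_2$, so they violate the second equation in (5).

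### B. Well-Posedness within a Contact Mode

For padded polygons, a *contact mode* lists the contacts and the closest features of the two cores at each of them. These are two vertices, a vertex and the interior of an edge, or two parallel edges that form a patch. We obtain the following extension of [1, Proposition 2].

**Proposition 2.** *Consider any number of frictionless padded polygons with generic halfspace data and a constant control. On a time interval without impacts and with a given fixed contact mode, the initial state determines the state trajectory, all force magnitudes, and the ECP of all contacts with positive force.*

*Proof.* A point contact gives one smooth equation: a vertex has distance $r_i+r_j$ from another vertex or from the line of an edge. A patch gives two: both ends of one edge have this distance from the line of the other. For each contact, the gradients of its equations form a basis of the generalized forces produced by (2). A dependence among the rows of the resulting Jacobian $J(q)$ would thus be a nonzero self-stress. By Proposition 1(b), $J$ has full row rank.

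Equation (1) takes the form $M\dot\nu=f+J^\top w$. Differentiating $J\nu=0$ gives

$$
w=-(JM^{-1}J^\top)^{-1}(JM^{-1}f+\dot J\nu).
$$

The state therefore solves a smooth ordinary differential equation and is unique. Lemma 1 gives the remaining claims. ∎

We make no claim about uniqueness of trajectories across changes of mode. Along any given trajectory, however, Lemma 1 and Proposition 1(b) apply in every mode and at every impact.

### C. Three Bodies in Space

**Proposition 3.** *Let $d=3$ and $N\le3$. For all smooth convex semialgebraic bodies, every admissible configuration has $\delta_{\mathrm f}(q)=0$. For generic linear images, and hence for padded polytopes with generic halfspace data, every admissible configuration has $\delta(q)=0$.*

The proof is in Appendix D. In both cases, a violating self-stress would force three mutually touching bodies to have parallel contact normals, which is impossible.

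## IV. EXAMPLES AND LOWER BOUNDS

We now show where uniqueness ends. Section IV-A attains the bound of Proposition 1(a). Section IV-B shows that Proposition 3 fails for every $N\ge4$, and Section IV-C gives a consequence for frictional motion.

### A. A Planar Pinwheel

**Proposition 4.** *For every $N\ge4$ there are padded polygons with a common radius such that, for all scale factors sufficiently close to one, some admissible configuration has $\delta(q)\ge N-1$. For $N=3$, the same holds with $\delta(q)\ge1$.*

*Proof.* Let $P$ be a regular $(N-1)$-gon with unit sides. Denote the lines of its edges by $\ell_k$, in cyclic order, and put $v_k=\ell_k\cap\ell_{k+1}$. Prolong edge $k$ beyond $v_{k-1}$ to a ray. These rays cut the exterior of $P$ into $N-1$ wedges, where wedge $k$ has apex $v_k$ and sides on $\ell_k$ and $\ell_{k+1}$.

Cut from wedge $k$ the triangle $\Delta_k$ with apex $v_k$ and legs of length two. It shares a unit segment of $\ell_k$ with $P$ and another with $\Delta_{k-1}$. Round all corners with a small common radius. The patch graph then contains a wheel with $N$ nodes and $2N-2$ edges, whose cycle rank is $N-1$.

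Now scale the cores slightly. The flat sides of the central body define new lines $\ell_k$, parallel to the old ones, and new wedges. Translate each padded triangle so that its two legs lie on the sides of its wedge. The configuration is admissible, and all $2N-2$ patches persist. Every circulation on the patch graph is a self-stress by Step 1 of Appendix C, so $\delta(q)\ge N-1$. For three bodies, keep only $P$, $\Delta_1$ and $\Delta_2$ from one such pinwheel. ∎

Thus generic sizes alone do not extend uniqueness of the ECP even from two bodies to three.

### B. Crossed Planks in Space

**Proposition 5.** *Let $d=3$ and $N\ge4$. Take any polytopal cores with irredundant halfspace data and any radii $r_i>0$. The cores have linear images with the following property: for these images and for all sufficiently close halfspace data, some admissible configuration has*

$$
\delta_{\mathrm f}(q)=\Bigl\lfloor\frac{(N-2)^2}{4}\Bigr\rfloor,\qquad \delta(q)=3\Bigl\lfloor\frac{(N-2)^2}{4}\Bigr\rfloor . \tag{6}
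$$

*For all bodies and all admissible configurations, $\delta(q)\le 3N(N-1)/2$.*

*Proof.* The upper bound follows from (2). For the construction, fix $\rho>\max_i r_i$. Call a padded polytope a *plank* if a rigid motion places it in

$$
\{(x,y,z)\mid |y|<\rho,\ z\le0\}
$$

so that its intersection with $z=0$ contains a planar neighborhood of the segment $[0,2\rho N]\times\{0\}\times\{0\}$.

Every core has a linear image that gives a plank. To see this, turn one facet upward and choose a segment in the $x$-direction in its relative interior. Then apply $\operatorname{diag}(a,1/a,1)$ with $a$ large.

Being a plank is an open condition on irredundant halfspace data. After a small perturbation, a small rigid motion restores the plane of the top facet. The other inequalities remain strict on the chosen compact segment, and the body remains in the open strip $|y|<\rho$.

Now take any $N$ planks in the above position, and put $N_1=\lfloor N/2\rfloor$, $N_2=\lceil N/2\rceil$. Form a lower layer by translating $N_1$ of them by $(0,2\rho i,0)$, $i=1,\dots,N_1$. Form an upper layer by applying the rotation $(x,y,z)\mapsto(y,x,-z)$ to the others and translating them by $(2\rho j,0,0)$, $j=1,\dots,N_2$. Planks in the same layer are disjoint. Lower plank $i$ and upper plank $j$ share a two-dimensional patch around $(2\rho j,2\rho i,0)$.

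All patches lie in $z=0$. A load therefore consists of three arbitrary $N_1\times N_2$ matrices, containing the values $\lambda_{ij}$ and the two horizontal components of $m_{ij}$. Equations (3) say exactly that all row and column sums of each matrix vanish. Each matrix thus has $(N_1-1)(N_2-1)=\lfloor(N-2)^2/4\rfloor$ free parameters, which proves (6). ∎

For four planks, there are three free parameters, and one of them changes the force magnitudes. By Lemma 1, these occur with compressive forces and with all ECP inside their patches.

### C. Sliding Planks with Friction

The authors of [1] name friction as the next extension of their model. We consider Coulomb friction applied at the ECP. Let $V_{ij}\neq0$ be the sliding velocity of body $i$ relative to body $j$ at $p_{ij}$. With friction coefficient $\kappa$, the additional force

$$
-\kappa\lambda_{ij}V_{ij}/\|V_{ij}\| \tag{7}
$$

acts on body $i$ at $p_{ij}$, and the opposite force acts on body $j$.

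**Proposition 6.** *For any four planks, with arbitrary masses and inertias, there are an initial state and constant external forces and torques with the following property. For every sufficiently small $\kappa>0$, system (1) with (7) has a continuum of distinct smooth state trajectories on a short time interval. Along each of them, all four contacts slide and no impact occurs.*

The proof is given in Appendix E. The two upper planks slide in opposite directions. The self-stress moves normal force from one of them to the other and thereby changes the net friction force on a lower plank.

## V. CONCLUSION AND OUTLOOK

For generic frictionless padded polytopes, the motion determines the forces and ECP in every configuration if the bodies are planar or if there are at most three of them. In the plane, one generic scale factor per body already suffices for the forces. For four or more bodies in space, the indeterminacy persists on open sets of shapes and can grow quadratically. A spatial extension of [1] that covers these shapes must therefore accept redundant contact variables or add a rule that selects them, and with friction this rule affects the motion. The optimal constant in the quadratic bound is not determined here. We have shown that it lies between $3/4$ and $3/2$.

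## VI. APPENDIX

### A. Proof of Lemma 2

We use three standard facts [13]. A set defined from semialgebraic conditions by quantifiers is semialgebraic. A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial. Finally, if the projection of a semialgebraic set $Z\subset\mathbb R^k\times\mathbb R^l$ to $\mathbb R^k$ has nonempty interior, then $Z$ contains the graph of a $C^1$ map on a nonempty open set. The last fact combines definable choice with $C^1$ cell decomposition.

Write the perturbed cores as $L_iK_i$, where $L_i=\alpha_iI$ in the case of sizes. A load on a contact can be represented by $d$ points $p_k\in C_{ij}$ and real weights $w_k$, through $(\lambda_{ij},m_{ij})=\sum_kw_k(1,p_k)$.

For a set $E$ of pairs, let $Z_E$ consist of all tuples of shape parameters, an admissible configuration, and such points and weights on the pairs in $E$, for which the load is a self-stress that violates the conclusion. The set $Z_E$ is semialgebraic. There are finitely many $E$, so it suffices to show that the projection of $Z_E$ to the shape parameters has empty interior.

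Suppose that it does not. Then the configuration, points and weights can be chosen as $C^1$ functions on an open set of shape parameters. Fix a point of this set and move through it along an arbitrary line with parameter $s$. Primes denote derivatives at $s=0$, and quantities without an argument are evaluated there. Put

$$
D_i(s)=R_i(s)L_i(s),\qquad \Omega_i=R_i'R_i^\top,\qquad G_i=R_iL_i'L_i^{-1}R_i^\top .
$$

Then $D_i'D_i^{-1}=\Omega_i+G_i$, and $\Omega_i$ is skew-symmetric.

Let $p(s)$ be one of the points chosen for the pair $\{i,j\}$, and set $n(s)=D_i(s)^{-\top}D_i^\top n_{ij}$. Since $p(s)$ belongs to body $i$,

$$
n(s)^\top\bigl(p(s)-c_i(s)\bigr)-r_i\|n(s)\|\le\max_{y\in K_i}n_{ij}^\top D_i\,y .
$$

The right-hand side is constant, and equality holds at $s=0$. Hence the derivative of the left-hand side vanishes there. Using $n'=-(\Omega_i+G_i)^\top n_{ij}$, we find

$$
n_{ij}^\top p'=n_{ij}^\top c_i'+n_{ij}^\top(\Omega_i+G_i)(p-c_i-r_in_{ij}).
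$$

Add the same identity for body $j$, so that the left-hand sides cancel. Multiplying by the weight of $p$ and summing over all chosen points gives

$$
0=\sum_i\Bigl(F_i^\top c_i'+\langle T_i,\Omega_i\rangle+\langle T_i,G_i\rangle\Bigr).
$$

By (3), $F_i=0$ and $T_i$ is symmetric, so $\sum_i\langle T_i,G_i\rangle=0$.

As the direction of the line varies, the $G_i$ range independently over all multiples of $I$ in the case of sizes, and over all matrices in the case of linear images. Thus all $\operatorname{tr}T_i$, respectively all $T_i$, vanish. This contradicts the definition of $Z_E$. ∎

### B. Proof of Lemma 3

We first prove the form of Minkowski's mixed area inequality that is needed.

**Lemma 4.** *Let $n_k=(\cos\theta_k,\sin\theta_k)^\top$ with $\theta_1\le\dots\le\theta_e\le\theta_1+2\pi$. Let $h$ be the support function of a compact convex planar set $K$ with nonempty interior. If $\sum_k\lambda_kn_k=0$ and $\sum_k\lambda_kh(n_k)=0$, then*

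$$
a:=\sum_{l<k}(\lambda_ln_l)\times(\lambda_kn_k)\le0 .
$$

*If $a=0$, then $\sum_{k:\,n_k=n}\lambda_k=0$ for every unit vector $n$.*

*Proof.* For $2\pi$-periodic Lipschitz functions, define

$$
Q(H,G)=\int_0^{2\pi}(HG-H'G')\,\mathrm d\theta .
$$

We regard $h$ as a function of the angle and use two classical facts [14]. First, $\int h$ is the perimeter of $K$, and $Q(h,h)$ is twice its area, so both are positive. Second, by Wirtinger's inequality, $\int G=0$ implies $Q(G,G)\le0$, with equality only for linear combinations of $\cos\theta$ and $\sin\theta$.

Put $\theta_{e+1}=\theta_1+2\pi$ and

$$
H(\theta)=\sum_{l\le k}\lambda_l\sin(\theta-\theta_l)\qquad\text{for }\theta\in[\theta_k,\theta_{k+1}].
$$

For $k=e$ this sum vanishes identically, because $\sum_l\lambda_ln_l=0$. Thus $H$ extends to a periodic Lipschitz function. It satisfies $H''+H=0$ between the angles, and index $k$ contributes a jump $\lambda_k$ to $H'$ at $\theta_k$. Integration by parts gives

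$$
Q(H,G)=\sum_k\lambda_kG(\theta_k) \tag{8}
$$

for every periodic Lipschitz $G$. In particular, $Q(H,H)=a$ and $Q(H,h)=0$.

Choose $t$ with $\int(H-th)=0$. Then

$$
0\ge Q(H-th,H-th)=a+t^2Q(h,h),
$$

so $a\le0$. If $a=0$, then $t=0$ and $H$ is a linear combination of $\cos\theta$ and $\sin\theta$. In that case (8) vanishes for all $G$, which is the last claim. ∎

We now prove Lemma 3 in three steps.

*Step 1: The contact graph is plane.* Choose an interior point of each body and a point of each $C_{ij}$. Join the latter by segments to the interior points of bodies $i$ and $j$. The interiors are disjoint and no point lies in three bodies, so this drawing has no crossings. The counterclockwise order of the edges at node $i$ is the order of the contact points along its boundary. The angles of the normals $n_{ij}$ are therefore ordered as in Lemma 4. By (5), that lemma gives a number $a_i\le0$ for each body. For a body without contacts, set $a_i=0$.

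*Step 2: The numbers $a_i$ sum to zero.* By (5), the vectors $\lambda_{ij}n_{ij}$ form an $\mathbb R^2$-valued circulation. On a plane graph, every circulation is a linear combination of face boundaries. Hence each face can be assigned a vector $g$ such that

$$
\lambda_{ij}n_{ij}=g^{\mathrm L}_{ij}-g^{\mathrm R}_{ij},
$$

where the superscripts refer to the faces on the left and right of the edge directed from $i$ to $j$.

Going counterclockwise around node $i$, we cross each edge from right to left. Number the contacts in this order, and let $g_0,g_1,\dots,g_e=g_0$ be the face vectors that we meet. Then $g_k=g_0+\sum_{l\le k}\lambda_ln_l$, and

$$
\sum_jg^{\mathrm R}_{ij}\times g^{\mathrm L}_{ij}=\sum_kg_{k-1}\times(\lambda_kn_k)=g_0\times\sum_k\lambda_kn_k+a_i=a_i .
$$

Reversing an edge exchanges left and right. In the sum over $i$, each edge thus occurs twice with opposite signs, so $\sum_ia_i=0$. Consequently every $a_i$ is zero, and Lemma 4 gives

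$$
\sum_{j:\,n_{ij}=n}\lambda_{ij}=0\qquad\text{for all }i\text{ and all unit vectors }n. \tag{9}
$$

*Step 3: No line carries a force.* Suppose that some contact has nonzero $\lambda$, and let $\ell$ be its tangent line. Consider all contacts with nonzero $\lambda$ and tangent line $\ell$. Their contact sets are pairwise disjoint compact intervals of $\ell$, possibly points. Orient $\ell$, and let $C_{ij}$ be the first of them.

By (9), body $i$ has another such contact $C_{ij'}$, and body $j$ has another such contact $C_{i'j}$. These two are distinct, and both come after $C_{ij}$. By symmetry, assume that $C_{ij'}$ comes before $C_{i'j}$. Body $j$ contains $C_{ij}$ and $C_{i'j}$, so by convexity it contains $C_{ij'}$. This gives a point in the three bodies $i$, $j$ and $j'$, a contradiction. ∎

### C. Proof of Proposition 1

*Step 1: Self-stresses without forces.* If $\lambda_{ij}=0$, then (2) says that $m_{ij}=0$ at a point contact and that $m_{ij}$ is an arbitrary tangent vector at a patch. In the latter case, $m_{ij}$ corresponds bijectively to the scalar $t_{ij}=m_{ij}\times n_{ij}=-t_{ji}$. Equations (3) reduce to $\sum_jt_{ij}=0$. In every planar configuration, the self-stresses with $\lambda=0$ are therefore exactly the circulations on the patch graph.

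*Step 2: Generic sizes.* By Lemma 2 and (4), every self-stress satisfies (5). Lemma 3 gives $\lambda=0$, and Step 1 identifies $\delta(q)$ with the cycle rank.

To bound it, consider a connected component of the patch graph with $N'$ nodes and $E'$ edges. The loads on its patches form a space of dimension $2E'$. On this space, equations (3) have rank at most $3N'-3$, because the equations of one body follow from the others. Their kernel has dimension $E'-N'+1$. Hence

$$
2E'-(E'-N'+1)\le3N'-3,
$$

which is equivalent to $E'-N'+1\le N'-1$. Summing over the components proves (a).

*Step 3: Generic linear images.* Now every self-stress has $T_i=0$ for all $i$, and hence $\lambda=0$ as in Step 2. It remains to exclude a simple cycle in the patch graph.

Suppose that one exists, and consider the self-stress given by a unit circulation along it. If $j$ and $k$ are the neighbors of $i$ on the cycle, then

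$$
T_i=n_{ij}m_{ij}^\top+n_{ik}m_{ik}^\top=0,\qquad m_{ij}\ne0,\quad m_{ik}\neq0. \tag{10}
$$

Thus $n_{ij}=\pm n_{ik}$, and all normals along the cycle equal $\pm n$ for one unit vector $n$.

Orient the cycle and define a second load on it. On the edge from $i$ to $j$, choose $\lambda_{ij}=\pm1$ so that $\lambda_{ij}n_{ij}=n$. Choose $m_{ij}$ with $m_{ij}\times n_{ij}=0$, which is possible because any tangent vector may be added to $m_{ij}$ at a patch. At each body of the cycle, $F_i=n-n=0$ and $\tau_i=-c_i\times F_i=0$. This is a self-stress with $\lambda\ne0$, a contradiction.

The patch graph is therefore a forest, and $\delta(q)=0$. Remark 1 gives the statement on halfspace data. ∎

### D. Proof of Proposition 3

Associate with a load the wrenches $W_{ij}=(\lambda_{ij}n_{ij},\,m_{ij}\times n_{ij})=-W_{ji}$. If $W_{ij}=0$, then $\lambda_{ij}=0$, so $m_{ij}$ is orthogonal to $n_{ij}$ by (2), and hence $m_{ij}=0$. Equations (3) say that $W$ is a circulation on the contact graph. A nonzero self-stress therefore requires three mutually touching bodies with

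$$
W_{12}=W_{23}=W_{31}\ne0 .
$$

The three normals cannot all be parallel. Otherwise, projection onto their common direction would give three intervals of positive length, any two of which meet in exactly one point. The middle interval would separate the other two, which is a contradiction.

*Case 1: The common wrench has a nonzero force.* Then all three normals are parallel to this force, which is impossible. This proves $\delta_{\mathrm f}(q)=0$ for all shapes.

*Case 2: The common wrench is a pure torque.* Then all $\lambda_{ij}$ vanish and all $m_{ij}$ are nonzero. For generic linear images, Lemma 2 gives (10) at every body, so the normals are again parallel. This proves $\delta(q)=0$, and Remark 1 applies. ∎

### E. Proof of Proposition 6

Use the configuration from Proposition 5, with lower planks $1,2$ and upper planks $3,4$. Initially, let planks $1$ and $2$ be at rest. Let planks $3$ and $4$ translate with velocities $(0,1,0)$ and $(0,-1,0)$. The *reference load* has unit forces at the four crossing points. Choose the constant external forces and torques that cancel it at $t=0$. These external forces are vertical.

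For each of the four contacts, fix three noncollinear material points of the lower plank in the relative interior of the patch. Consider the nine equations which state that the points of the pairs $\{1,3\}$, $\{1,4\}$ and $\{2,3\}$ lie in the plane of the opposing face. Let $J$ be their Jacobian with respect to $\nu$. Its rows are the generalized forces of normal point loads. They are independent, because the three pairs form a tree, which carries no nonzero circulation of wrenches.

Near the initial configuration, the nine equations thus define a manifold $\mathcal M$. On $\mathcal M$, all four faces are coplanar, all four patches persist, and the configuration is admissible. Describe a load by its weights at the chosen points, with $w\in\mathbb R^9$ for the three pairs above and $\tilde w\in\mathbb R^3$ for the pair $\{2,4\}$.

Near the reference values, the forces are positive and the sliding velocities are nonzero. Hence the acceleration given by (1) and (7) is smooth in $(q,\nu,w,\tilde w,\kappa)$. We require the second time derivatives of the nine equations to vanish. This holds at the reference values with $\kappa=0$, since the accelerations are zero and uniform horizontal translations preserve coplanarity. The derivative of this condition with respect to $w$ is, up to sign, the positive definite matrix $JM^{-1}J^\top$.

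The implicit function theorem gives $w$ as a smooth function of $(q,\nu,\tilde w,\kappa)$. For every small $\kappa$ and every constant $\tilde w$ near its reference value, we obtain a smooth ordinary differential equation on the tangent bundle of $\mathcal M$. On a common short time interval, its solutions keep the forces positive, the sliding velocities nonzero and the ECP inside the patches. They therefore solve (1) with (7).

By the proof of Proposition 5, the initial configuration has a self-stress with $\lambda_{13}=\lambda_{24}=1$ and $\lambda_{14}=\lambda_{23}=-1$. Let $\tilde w(s)$ be the weights on $\{2,4\}$ of the reference load plus $s$ times this self-stress. For $\kappa=0$, uniqueness in the implicit function theorem shows that the entire initial load is this sum. At $t=0$ and $\kappa=0$, we thus have

$$
\frac{\partial}{\partial s}(\lambda_{13}-\lambda_{14})=2 .
$$

By continuity, this derivative is positive for all small $s$ and $\kappa$.

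At $t=0$, the normal and external forces are vertical, so the $y$-component of the total force on plank $1$ is $\kappa(\lambda_{13}-\lambda_{14})$. For $\kappa>0$, it is strictly increasing in $s$. Different values of $s$ therefore give different trajectories from the same initial state. ∎
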